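# Extinctions Quench Chaos in Large Lotka-Volterra Communities with Independent Interactions and Sufficient Mean Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of isolated multispecies ecosystems suggest that chaos destroys itself, by driving species under an extinction threshold until the remaining ones settle. I prove this for generalized Lotka-Volterra equations with equal carrying capacities and independent Gaussian interactions of any strength $\sigma$, provided the mean competition exceeds an explicit bound. Initial abundances belong to a class that includes equal and uniformly distributed ones. Extinct species are removed at regular intervals of arbitrary positive length, and the number of species goes to infinity before time does. In this limit the dynamics converges to a feasible, linearly stable equilibrium, and the surviving fraction $\phi$ lies strictly below May's bound, $\sigma^2\phi<1$. For small thresholds, $\phi$ is also at least an absolute constant times $\min(1,\sigma^{-2})$.

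---

**Introduction.** Chaos is easy to produce in models of diverse ecosystems. May observed that $S$ species with random interactions of variance $\sigma^2/S$ lose linear stability when $\sigma$ exceeds one [1]. In the generalized Lotka-Volterra model only a fraction $\phi$ of the species is present at equilibrium, and the criterion becomes $\sigma^2\phi<1$. For independent interactions, mean-field theory predicts that it fails at $\sigma=\sqrt2$ [2–4]. Past this point abundances keep fluctuating over many orders of magnitude [5,6]. These fluctuations rely on immigration, or on the recovery of species from arbitrarily low abundances.

A real population cannot recover from less than one individual. Berryman and Millstein argued that ecological chaos should therefore be self-defeating [7]. Roy, Barbier, Biroli and Bunin observed this in an isolated community with an extinction threshold, and explained it by a mean-field feedback between diversity and fluctuations [8]. Related observations appear in Refs. [9,10] and, with demographic noise, in Ref. [11]. The outcome is not obvious. Limit cycles and strange attractors that cause no further extinctions have been reported at moderate $S$ [12]. Extinctions also correlate the interactions between survivors, which affects the outlying eigenvalues that decide stability [13].

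Jacquod approached the competition between extinction and instability from the side of weak interactions [14,15]. He argued that feasibility is lost before stability and conjectured a single-parameter scaling law for extinctions. He tested it by integrating the dynamics with a threshold until it became stationary. His analysis is confined to May's stable regime. The rigorous results that I know concern the onset of unfeasibility [16] and the statistics of a globally stable equilibrium [17,18], which for independent interactions requires $\sigma<1/\sqrt2$. They include no threshold, and they leave open whether the dynamics becomes stationary when interactions are strong.

In this paper I prove that it does, in the limit $S\to\infty$ followed by $t\to\infty$. The assumptions are independent Gaussian interactions, sufficient mean competition, and the initial conditions and removal rule given below. There is no upper limit on $\sigma$. Two observations drive the proof. First, a threshold reverses the Gaussian Poincaré inequality, which forces the diversity strictly below May's bound. Second, the histories along which a species survives form a convex set. Ehrhard's inequality then excludes both outlying eigenvalues and persistent oscillations.

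**Model and Methodology.** I consider

$$\dot N_i=N_i\Big(1-N_i-\sum_{j=1}^S\mathbb A_{ij}N_j\Big),\qquad \mathbb A_{ij}=\mu/S-\sigma G_{ij},\tag{1}$$

where $\mu\ge0$, $\sigma>0$, and the $G_{ij}$ are independent centered Gaussians of variance $1/S$. This is the model of Ref. [14] with $\gamma=0$ and $k_i\equiv1$.

Initial abundances are $N_i(0)=e^{\ell(\zeta_i)}$. The $\zeta_i$ are independent standard Gaussians, independent of $G$, and $\ell:\mathbb R\to\mathbb R$ is concave and bounded above. A constant $\ell$ gives equal abundances. With $\Phi$ the standard normal distribution function, $\ell=\log(b\Phi)$ gives the uniform law on $(0,b)$.

Fix a threshold $0<N_c<\sup e^\ell$ and a time step $\tau>0$. A species is *extinct* as soon as its abundance has been at most $N_c$. At the census times $\tau,2\tau,\dots$, extinct species are removed by setting their abundance to zero. I write $S_s(t)$ for the number of species that are not extinct at time $t$.

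To exclude unbounded growth I assume

$$\sigma^2\,\Gamma(\mu)<1,\qquad \Gamma(\mu)=\inf_{b\ge0}\Big\{\mathbb E(Z-\mu b)_+^2+\mu b^2/2\Big\},\tag{2}$$

with $Z$ a standard Gaussian. Since $\Gamma\le1/2$, this holds for all $\mu\ge0$ when $\sigma<\sqrt2$. Since $\mathbb E(Z-u)_+^2\le e^{-u^2/2}/2$ for $u\ge0$, it holds for any $\sigma>1$ when $\mu>4\sigma^2\log\sigma$. For example, direct evaluation shows that $\sigma=2$ is allowed when $\mu\ge3$.

For a vector, $\langle v\rangle=S^{-1}\sum_iv_i$, and for a random variable, $\langle v\rangle=\mathbb Ev$. In both cases $\|v\|_p=\langle|v|^p\rangle^{1/p}$ and $\|v\|=\|v\|_2$. "With high probability" (w.h.p.) refers to $S\to\infty$ with all other parameters fixed.

Each species feels the field $g[N]=1-\mu\langle N\rangle+\sigma GN$. Until it is removed, its abundance equals $\tilde N$, where

$$\frac1{\tilde N(t)}=e^{-\ell(\zeta)-\int_0^tg}+\int_0^te^{-\int_r^tg}\,dr .\tag{3}$$

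In the large-$S$ limit, $G$ is replaced by an operator $W$ on random variables, constructed as follows. Let $\mathcal F_0$ be generated by one standard Gaussian $\zeta$, and put $\mathcal H_{-1}=\{0\}$ and $\mathcal H_n=L^2(\mathcal F_n)$. Given $\mathcal F_n$, let $W$ on $\mathcal H_n\ominus\mathcal H_{n-1}$ be an isonormal Gaussian process independent of $\mathcal F_n$. Let $\mathcal F_{n+1}$ be generated by this process and $\mathcal F_n$.

This defines a linear isometry $W$ on $L^2=L^2(\bigvee_n\mathcal F_n)$. The variables $Wv$ are centered, jointly Gaussian and independent of $\zeta$. Moreover,

$$v\in\mathcal H_n\ \Rightarrow\ Wv\in\mathcal H_{n+1},\qquad v\perp\mathcal H_n\ \Rightarrow\ Wv\text{ is independent of }\mathcal F_{n+1}.\tag{4}$$

**Proposition 1.** *Assume (2). There is a process $N(t)\in L^2$ that obeys Eq. (3) and the removal rule, with $g=g[N]=1-\mu\langle N\rangle+\sigma WN$. Each moment of $N(t)$ is bounded uniformly in $t$ and $N_c$, and $\min_{r\le t}\tilde N(r)$ has no atom at $N_c$. For every $T$, the solution of Eq. (1) exists on $[0,T]$ w.h.p. The empirical law of $(\zeta_i,g_i)\in\mathbb R\times L^2[0,T]$ converges in probability, together with its second moment, to the law of $(\zeta,g)$.*

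This is a rigorous version of the dynamical mean-field theory of Refs. [5,8]. It is proved in Sections S3 and S4 of the Supplemental Information.

**Survivor Statistics.** Define the survival events and the surviving fraction by

$$\mathcal C_t=\Big\{\min_{r\le t}\tilde N(r)>N_c\Big\},\qquad \mathcal C=\bigcap_t\mathcal C_t,\qquad \phi=\mathbb P(\mathcal C).$$

**Theorem.** *Assume (2), and fix $\tau$, $N_c$ and $\ell$ as above.*

*(a) May's bound holds strictly: $\sigma^2\phi<1$.*

*(b) The limit process $N(t)$ converges in $L^2$ as $t\to\infty$. For every $\varepsilon>0$ there is $T$ such that, for every $T'>T$, the solution of Eq. (1) satisfies w.h.p., for all $t\in[T,T']$,*

$$\Big|\frac{S_s(t)}S-\phi\Big|\le\varepsilon,\qquad \|N(t)-N(T)\|_1\le\varepsilon,\qquad \int_t^{t+1}\frac1S\sum_{i:N_i>0}\Big|\frac{\dot N_i}{N_i}\Big|\,dr\le\varepsilon .$$

*(c) There are $\varepsilon_0>0$ and $T$ such that, for every $T'>T$, the following holds w.h.p. for all $t\in[T,T']$. Let $N'$ be any vector with entries in $\{0\}\cup[N_c,\infty)$ and $\|N'-N(t)\|_1\le\varepsilon_0$. Then the community matrix $-\mathrm{diag}(N')(\mathbb 1+\mathbb A)$, restricted to the support of $N'$, has only eigenvalues with negative real part. At census times this applies to $N'=N(t)$.*

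*(d) There is an absolute constant $c>0$ such that $\phi\ge c\min(1,\sigma^{-2})$ whenever $N_c$ is small enough in terms of $\sigma,\mu,\tau,\ell$.*

**Results and Discussion.** I prove (a) and (b) here, and (c) and (d) in Sections S5 and S6. The proofs use two Gaussian inequalities, established in Sections S1 and S2.

By Eq. (3), $1/\tilde N(t)$ is a sum of exponentials of convex functions of $(\zeta,g)$. Hence $\log\tilde N(t)$ and its running minimum are *concave* functions of Gaussian variables. The events $\mathcal C_t$ and $\mathcal C$ are therefore convex, in the sense made precise in Section S1.

**Lemma 2.** *Let $\xi$ lie in the range of $W$, and put $R(v,\xi)=2\langle v\xi\rangle-\|v\|^2-2\mu\langle v\rangle^2$.*

*(i) If $v\ge0$, then $R(v,\xi)\le\Gamma\|\xi\|^2$.*

*(ii) If $v$ vanishes outside a convex event $\mathcal E$, then $R(v,\xi)\le\max(\mathbb P(\mathcal E),\Gamma)\,\|\xi\|^2$.*

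Taking $\xi=\sigma Wv$ gives

$$Q(v):=\|v\|^2+\mu\langle v\rangle^2-\sigma\langle v\,Wv\rangle\ \ge\ \tfrac12(1-\sigma^2\kappa)\|v\|^2,\tag{5}$$

with $\kappa=\Gamma$ in case (i) and $\kappa=\max(\mathbb P(\mathcal E),\Gamma)$ in case (ii).

**Lemma 3.** *Let $Z$ be a standard Gaussian, $a\in\mathbb R$, and $\mathcal E$ any event on which $a+Z\ge4$. Then $\mathrm{Var}[(a+Z)1_{\mathcal E}]\ge\mathbb P(\mathcal E)$.*

For $\mathcal E=\{a+Z>0\}$, the Poincaré inequality gives the opposite bound. The jump at the threshold reverses it.

*Proof of (a).* Let $x$ be a weak $L^2$ limit point of the time averages $\bar N_T=T^{-1}\int_0^TN\,dt$. On $\mathcal C$,

$$T^{-1}\log[N(T)/N(0)]=g[\bar N_T]-\bar N_T .$$

The left side tends to zero in $L^2(\mathcal C)$, because $N>N_c$ there and moments are bounded. Outside $\mathcal C$ every species is eventually removed, so the fourth-moment bound gives $\|N(t)1_{\mathcal C^c}\|\to0$. Therefore

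$$x=\big(1-\mu\langle x\rangle+\sigma Wx\big)1_{\mathcal C},\qquad x\ge N_c\ \text{ on }\mathcal C .\tag{6}$$

I may assume $\phi>0$. Let $x_n$ be the projection of $x$ on $\mathcal H_n$, and put $D_n=\|x-x_n\|$. Then $D_{-1}>0$ and $D_n\to0$. If $D_n>0$, Eqs. (4) and (6) give

$$x=(a+\sigma D_nZ)1_{\mathcal C},$$

where $a$ is $\mathcal F_{n+1}$-measurable and $Z=W(x-x_n)/D_n$ is a standard Gaussian independent of $\mathcal F_{n+1}$. Conditionally on $\mathcal F_{n+1}$, the variable $x$ is thus not constant whenever $\mathcal C$ has positive conditional probability. It follows that $D_{n+1}^2=\mathbb E\,\mathrm{Var}(x|\mathcal F_{n+1})>0$. By induction all $D_n$ are positive.

For large $n$ one has $4\sigma D_n\le N_c$. Lemma 3, applied conditionally to $x/(\sigma D_n)$, then gives

$$D_{n+1}^2\ \ge\ \sigma^2\phi\,D_n^2 .\tag{7}$$

A positive sequence obeying (7) can tend to zero only if $\sigma^2\phi<1$. ∎

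Recursions of this type, with the opposite inequality, underlie Bolthausen's convergence proof for the TAP iteration [19].

*Proof of (b).* I use Goh's Lyapunov function [20],

$$V(u,w)=u-w-w\log\frac uw,\qquad \frac{(u-w)^2}{2\max(u,w)}\le V(u,w)\le\frac{(u-w)^2}{u}.\tag{8}$$

Put $v=(N-x)1_{\mathcal C}$, $r=N1_{\mathcal C^c}$ and $U(t)=\langle V(N,x)1_{\mathcal C}\rangle$. By Eq. (6),

$$\dot U=\langle v\,(g[N]-N)\rangle=-Q(v)-\mu\langle v\rangle\langle r\rangle+\sigma\langle v\,Wr\rangle .$$

Part (a) and condition (2) give $\sigma^2\max(\phi,\Gamma)<1$, so Eq. (5) yields $Q(v)\ge2c'\|v\|^2$ for some $c'>0$. Also $U\le\|v\|^2/N_c$ by Eq. (8). Hence

$$\dot U\le-c'N_c\,U+C\|r\|^2 .$$

Since $\|r\|\to0$, it follows that $U\to0$. The lower bound in Eq. (8) gives $\|v\|_1\to0$, and the moment bounds give $N(t)\to x$ in $L^2$. Consequently $(g[N]-N)1_{N>0}\to0$ in $L^1$, while $\mathbb P(\mathcal C_t)\to\phi$.

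It remains to return to finite $S$. On a finite time interval the path $N$, with the supremum norm, is an almost everywhere continuous function of $(\zeta,g)$. It has at most quadratic growth, by Eq. (S2) below. Proposition 1 thus gives convergence of the empirical law of the paths, with its first moment. This proves the second inequality, uniformly in $t$. The first needs checking only at $T$ and $T'$, by monotonicity. The third follows from Proposition 1 by covering $[T,T'+1]$ with finitely many unit intervals. ∎

For $\sigma>1$ and small thresholds, parts (a) and (d) bound the number of survivors on both sides:

$$\frac{c}{\mathrm{Var}\,\mathbb A_{ij}}\ \le\ \phi S\ <\ \frac1{\mathrm{Var}\,\mathbb A_{ij}} .$$

Up to an absolute constant, the final diversity is set by this single parameter, whatever the mean competition allowed by (2) and the initial law $\ell$. Since $S_s(t)$ cannot increase, the upper bound also holds w.h.p. at finite $S$ for all later times.

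**Conclusion.** Under the stated assumptions, an extinction threshold removes the chaotic phase of the Lotka-Volterra model in the large-$S$ limit. Extinctions continue until the community is strictly stable, and for small thresholds they stop at a diversity comparable to May's bound. This confirms the scenario of Refs. [7,8]. It also extends to strong interactions the precedence of extinction over instability argued in Ref. [14].

Several questions remain. I do not compute $\phi$, so the scaling function conjectured in Ref. [14] is not established, and I do not claim that condition (2) is sharp. The proof needs $\tau>0$. It does not show convergence as $t\to\infty$ at fixed $S$, so it does not exclude the finite-size attractors of Ref. [12]. Finally, correlations between $\mathbb A_{ij}$ and $\mathbb A_{ji}$ add a memory term to the effective dynamics, and the convexity argument then no longer applies.

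---

# Supplemental Information

## S1. Convex events and proof of Lemma 2

Let $X$ be a Hilbert-space valued Gaussian variable, built affinely from $\zeta$ and the range of $W$. Let $F$ be continuous and concave, and suppose $F(X)$ has no atom at $u$. I call $\{F(X)>u\}$ a *convex event*, and likewise any decreasing limit of such events.

For a standard Gaussian vector $X\in\mathbb R^d$ and a convex set $\mathcal K$, I use three classical results.

- Ehrhard [21]: $s\mapsto\Phi^{-1}(\mathbb P(X+se\in\mathcal K))$ is concave for every vector $e$.
- Brascamp and Lieb [22, Theorem 5.1]: for a linear form $\xi$ and $p\ge1$, the centered $p$-th absolute moment of $\xi$ given $X\in\mathcal K$ is at most $\mathbb E|\xi|^p$.
- Prékopa [23]: for concave $f$, the function $u\mapsto\mathbb P(X\in\mathcal K,\ f(X)>u)$ is log-concave.

The consequences drawn below pass to convex events by projecting on finitely many Gaussian coordinates and taking limits.

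By homogeneity, take $\|\xi\|=1$. For $v\ge0$ and $b\ge0$,

$$R=\big[2\langle v(\xi-\mu b)\rangle-\|v\|^2\big]+2\mu\big[b\langle v\rangle-\langle v\rangle^2\big]\le\langle(\xi-\mu b)_+^2\rangle+\mu b^2/2 .$$

This proves (i).

For (ii), put $p=\mathbb P(\mathcal E)$, $\beta=\langle\xi1_{\mathcal E}\rangle$ and $\lambda=2\mu/(1+2\mu p)$. The maximum of $R$ over $v$ supported in $\mathcal E$ is attained at $v=(\xi-\lambda\beta)1_{\mathcal E}$, and equals

$$R_{\mathcal E}(\xi)=\langle\xi^21_{\mathcal E}\rangle-\lambda\beta^2 .\tag{S1}$$

The cases $p=0,1$ are immediate, so let $a=\Phi^{-1}(p)$ be finite. The function $f(s)=\langle e^{s\xi-s^2/2}1_{\mathcal E}\rangle$ is the probability of a translate of $\mathcal E$. By Ehrhard's inequality, $(\Phi^{-1}\circ f)''(0)\le0$, which reads

$$\langle\xi^21_{\mathcal E}\rangle-p\le-a\beta^2/\Phi'(a).$$

Thus $R_{\mathcal E}\le p+[-a/\Phi'(a)-\lambda]\beta^2$. If the bracket is nonpositive, then $R_{\mathcal E}\le p$.

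Otherwise, use $|\beta|\le\Phi'(a)$, which holds for every event of probability $p$. It gives $R_{\mathcal E}\le R_{\mathcal E'}$ for the half-space $\mathcal E'=\{\xi>-a\}$, where both inequalities are equalities. The maximizer on $\mathcal E'$ is $(\xi-\lambda\Phi'(a))1_{\mathcal E'}$. It is nonnegative, because $\lambda\Phi'(a)<-a$. Part (i) now gives $R_{\mathcal E}\le\Gamma$. ∎

## S2. Proof of Lemma 3

Put $p=\mathbb P(\mathcal E)>0$, $q=1-p$ and $M=\mathbb E[a+Z|\mathcal E]\ge4$. The variance in question equals

$$p\,\mathrm{Var}(Z|\mathcal E)+pqM^2 .$$

This is at least $p$ if $q\ge1/16$.

Otherwise, note that $q>0$ and define $u>0$ by $\mathbb P(Z>u)=q$. The inclusion $\{Z<4-a\}\subset\mathcal E^c$ gives $a\ge u+4$. Mills' inequalities $uq\le\Phi'(u)\le(u+1/u)q$ give

$$\mathbb E(Z^2-u^2)_+=2\big[u\Phi'(u)+(1-u^2)q\big]\le4q .$$

With $w=u+2$, it follows that $\mathbb E[Z^2;\mathcal E^c]\le qw^2$ and $|\mathbb E[Z;\mathcal E^c]|\le qw$. Therefore

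$$p\,\mathrm{Var}(Z|\mathcal E)\ge1-qw^2-q^2w^2/p=1-qw^2/p .$$

In addition,

$$pM-w\ge p(u+4)-(1+q)w=2-2qu-6q>0,$$

because $qu\le\Phi'(u)<0.4$ and $q<1/16$. Hence $pqM^2\ge qw^2/p$, and the variance is at least $1$. ∎

## S3. A priori bounds

Call a nonnegative process $N$ on the limit space a *subsolution* if

- it starts at $e^{\ell(\zeta)}$ or below and is locally bounded in $L^2$;
- its paths are piecewise absolutely continuous and jump only downward;
- it satisfies $\dot N\le N(g[N]-N)$.

I show that every subsolution obeys $\mathbb P(N(t)>L)\le Ce^{-cL^2}$, with constants depending only on $\sigma,\mu,\ell$.

Case (i) of Eq. (5) gives

$$\frac d{dt}\langle N\rangle\le\langle N\rangle-\tfrac12(1-\sigma^2\Gamma)\|N\|^2 .$$

Hence $\langle N(t)\rangle\le C$ and $\int_t^{t+1}\|N\|^2\le C$.

By comparison, $N\le\tilde N$, where $\tilde N$ is given by Eq. (3) with $g=g[N]$. Let $0<r\le\min(1,1/\sup e^\ell)$. For $t\ge r$, apply Jensen's inequality to the part $[t-r,t]$ of the integral in Eq. (3). For $t<r$, keep only the first term of Eq. (3). In both cases

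$$\tilde N(t)\le r^{-1}e^{Y},\qquad Y=\int_{(t-r)_+}^tw(u)g(u)\,du,\tag{S2}$$

with deterministic weights $0\le w\le1$.

The variable $Y$ is Gaussian, with mean at most $1$ and variance at most $\sigma^2r\int_{(t-r)_+}^t\|N\|^2\le Cr$. So $\mathbb P(N(t)>e^2/r)\le e^{-c/r}$, and thus $\|N(t)\|\le C$. The variance of $Y$ is then at most $Cr^2$, which proves the claim.

Equation (S2) also holds for individual species at finite $S$. Choosing $r$ of order $(1+\int_0^Tg^2)^{-1}$ gives the quadratic bound $\sup_{t\le T}\tilde N(t)\le C(1+\int_0^Tg^2)$.

## S4. The large-$S$ limit

### A. Programs

A *program* $p$ is a finite expression built from $\zeta$ using Lipschitz functions of several variables and the operator $W$. Replacing $\zeta$ by $(\zeta_i)$ and $W$ by $G$, with the functions acting coordinatewise, gives a vector $p^S$. By induction on $n$, programs are dense in every $\mathcal H_n$, and hence in $L^2$.

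I use the standard state evolution theorem. For finitely many programs, the joint empirical law of the vectors $p^S$ converges in probability, with second moments, to the joint law of the variables $p$ [19,24]; see Ref. [25] for general programs. It rests on *Gaussian conditioning*: given finitely many adaptively chosen products $Gu_j$, the matrix $G$ acts as an independent copy on the orthogonal complement of the $u_j$.

Write $v^S\rightsquigarrow v$ if, for every $\varepsilon>0$, some program satisfies $\|v-p\|\le\varepsilon$ and, w.h.p., $\|v^S-p^S\|\le\varepsilon$. For variables with values in $L^2[a,b]$, use finite sums of programs times fixed functions of time. This relation has four properties.

1. It implies joint convergence of empirical laws, with second moments. Averages of almost everywhere continuous functions of quadratic growth therefore converge.
2. It is preserved by almost everywhere continuous maps of linear growth. This follows from property 1, by comparing the image with an approximating program.
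3. It implies $Gv^S\rightsquigarrow Wv$, since $\|G\|\le3$ w.h.p.
4. It is stable under $L^2$ approximation on both sides.

### B. A comparison estimate

For some constant $C$, and w.h.p. at finite $S$, all $v$ satisfy

$$\sigma\langle v\,Gv\rangle\le\tfrac12\|v\|^2+C\|v\|_1^2 ,\tag{S3}$$

and the same holds for $W$.

To see this, write $v=v'+v''$ with $v'=v1\{|v|>\|v\|_1/\delta\}$. Then $v'$ lives on a set of measure at most $\delta$, and $\|v''\|^2\le\|v\|_1^2/\delta$. Hölder's inequality gives $\langle v'Wv'\rangle\le(3\delta)^{1/4}\|v\|^2$. At finite $S$, a union bound shows that all principal submatrices of $G$ of size at most $\delta S$ have norm $O(\sqrt{\delta\log(1/\delta)})$. The terms involving $v''$ are at most $6\|v\|\|v''\|$. Taking $\delta$ small proves (S3).

On a window $[t_0,t_0+\tau]$ between censuses, and for $L\ge1$, define the truncated system

$$\dot N^L=N^L\big(\min(g[N^L],L)-N^L\big),\qquad N^L(t_0)=\min(N(t_0),L).$$

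For any prescribed field, its solution lies in $[0,L]$. Changing the field by $\delta g$ changes $\log N^L(t)$ by at most $\int_{t_0}^t|\delta g|$. Picard iteration therefore converges, both on the limit space and uniformly in $S$ on the event $\|G\|\le3$. Put $e_L=(g[N^L]-L)_+$.

Let $N$ be either the untruncated solution, with $e=0$, or $N^{L'}$ for some $L'>L$, with $e=e_{L'}$. Put $v=N-N^L$ and $V=V(N,N^L)$, with $V=0$ for removed species. If $f$ and $f_L\le L$ denote the two per capita growth rates, then

$$\dot V=f_LV+v\,(f-f_L),\qquad f-f_L=-v-\mu\langle v\rangle+\sigma Gv+e_L-e .$$

Equation (8) gives $\|v\|_1^2\le2\langle V\rangle(L+\|v\|_1)$, so $\|v\|_1^2\le8L\langle V\rangle$ as long as $\langle V\rangle\le1$. Combining this with (S3),

$$\frac d{dt}\langle V\rangle+\tfrac14\|v\|^2\le CL\langle V\rangle+\|e_L-e\|^2 .$$

Initially $V\le(N(t_0)-L)_+$. Gronwall's lemma yields

$$\sup_t\langle V\rangle+\int\|v\|^2\le Ce^{CL}\Big[\langle(N(t_0)-L)_+\rangle+\int\big(\|e_L\|^2+\|e\|^2\big)\Big],\tag{S4}$$

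provided the right side is smaller than one. The same estimate holds with $W$ in place of $G$.

### C. Proof of Proposition 1

I first check the absence of atoms, on any interval where $N$ has been constructed. Write

$$WN(t)=\langle N(t)\rangle\,W1+W\big(N(t)-\langle N(t)\rangle\big).$$

The second term is independent of $W1$, and $\langle N(t)\rangle>0$ for $t<\tau$. By Eq. (3), raising $W1$ with the other variables fixed strictly raises $\tilde N(t)$ for every $t>0$. On $\{N(0)>N_c\}$, the running minimum therefore equals $N_c$ for at most one value of $W1$. Also $\mathbb P(N(0)=N_c)=0$, since $\ell$ is concave and $\log N_c<\sup\ell$.

Now proceed by induction over windows. Suppose $N$ has been constructed up to $t_0$, with $g[N^S]\rightsquigarrow g[N]$ in $L^2[0,t_0]$.

Continuing $N$ by $N^L$ gives a subsolution. Section S3 and the Gaussianity of the field then bound the bracket in (S4) by $Ce^{-cL^2}$. So $N^L$ is Cauchy in $L^2(dt\,d\mathbb P)$ as $L\to\infty$. The fields converge too, and the limit solves Eq. (3) on the new window. It inherits the bounds of Section S3.

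At finite $S$, the state after the census at $t_0$ is an almost everywhere continuous function of $(\zeta,g)$, of quadratic growth. Properties 1 and 2 give $\min(N^S(t_0),L)\rightsquigarrow\min(N(t_0),L)$, as well as the convergence of $\langle(N^S(t_0)-L)_+\rangle$. Properties 1–4, applied to the Picard iterates, give $N^{L,S}\rightsquigarrow N^L$.

The bracket in (S4), with $e=0$, is therefore at most $Ce^{-cL^2}$ w.h.p. For large $L$ this excludes blow-up in the window. Letting $L\to\infty$ gives $N^S\rightsquigarrow N$ on the window, and hence $g[N^S]\rightsquigarrow g[N]$. ∎

## S5. Linear stability: proof of (c)

Put $\kappa=\max(\phi,\Gamma)$. Choose $\varrho<1$ and $\delta>0$ with $\varrho^2=\sigma^2(\kappa+2\delta)$. The further constants $c_1,b,k,\eta,\varepsilon$ are fixed in this order at the end.

### A. Reduction to a contraction

Suppose the community matrix of $N'$ has an eigenvalue $z$ with $\mathrm{Re}\,z\ge0$. Its eigenvector, extended by zero, satisfies

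$$v=\Theta\,(\sigma Gv-\mu\langle v\rangle),$$

where $\Theta$ is diagonal, with $\Theta_i=N_i'/(N_i'+z)$ on the support of $N'$ and $\Theta_i=0$ elsewhere. All $\Theta_i$ lie in the disc $\mathbb D=\{|\theta|^2\le\mathrm{Re}\,\theta\}$.

For any diagonal $\Theta$ with entries in $\mathbb D$, the solution of $v=\Theta(\xi-\mu\langle v\rangle)$ is

$$\mathsf M_\Theta\xi=\Theta\Big(\xi-\frac{\mu\langle\Theta\xi\rangle}{1+\mu\langle\Theta\rangle}\Big),$$

where $\langle\Theta\rangle$ is the mean diagonal entry. This operator is Lipschitz in $\Theta$ for the supremum norm, with a constant depending only on $\mu$.

On the support $I$ of $\Theta$ one has $\mathrm{Re}(1/\Theta_i)\ge1$. Hence $v=\mathsf M_\Theta\xi$ satisfies $\|v\|^2+\mu|\langle v\rangle|^2\le\mathrm{Re}\langle\bar v\xi\rangle$. This gives $\|\mathsf M_\Theta\|\le1$ and

$$\|\mathsf M_\Theta\xi\|^2\le R_I(\mathrm{Re}\,\xi)+R_I(\mathrm{Im}\,\xi),\tag{S5}$$

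with $R_I$ the empirical version of Eq. (S1). It suffices to show that $\mathsf B_\Theta=\sigma\mathsf M_\Theta G$ satisfies $\|\mathsf B_\Theta^k\|<1$.

### B. A small family of matrices

Choose a bounded program $p\ge0$ with $\|p-x\|\le\varepsilon$, and put $\varepsilon_0=\varepsilon$. By the proof of (b), for large $T$ all the vectors $N'$ in question satisfy $\|N'-p^S\|_1\le4\varepsilon$ w.h.p.

Let $\eta<1/2$ and $\varepsilon'=4\varepsilon/(\eta N_c)$. Outside an exceptional set of at most $\varepsilon'S$ coordinates, $|N_i'-p_i^S|\le\eta N_c$. There, $N_i'>0$ exactly when $p_i^S>N_c/2$, and in that case

$$\big|\Theta_i-p_i^S/(p_i^S+z)\big|\le\eta .$$

The functions $u\mapsto u/(u+z)$ on $[N_c/2,\sup p]$, with $\mathrm{Re}\,z\ge0$, admit a finite $\eta$-net. On the exceptional set, use an $\eta$-net of $\mathbb D$. Every relevant $\Theta$ is then within $2\eta$ of a member of a family $\mathcal T$ determined by $p^S$. Its size is at most $C_pe^{hS}$, where $h\to0$ as $\varepsilon\to0$ at fixed $\eta$.

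Put $\chi(u)=\min(1,u/N_c)$, so that $\chi(x)=1_{\mathcal C}$ and $\chi(N')$ is the indicator of the support of $N'$. Keeping only the members of $\mathcal T$ that are needed, their supports satisfy $\|1_I-\chi(p^S)\|_1\le2\varepsilon'$. Also $\|\chi(p)-1_{\mathcal C}\|_1\le\varepsilon'$.

I may assume that the variables to which $W$ is applied in $p$ are linearly independent, since a dependent application can be replaced by a combination of earlier ones. Orthonormalize the corresponding vectors, and let $\xi_1,\dots,\xi_m$ be their images under $G$. These represent orthonormal variables in the range of $W$.

For a unit vector $\alpha\in\mathbb R^m$, put $\xi_\alpha=\sum_j\alpha_j\xi_j$. Every $\xi_\alpha$ has the same standard Gaussian limit law, so the $\xi_\alpha^2$ are uniformly integrable with a modulus independent of $p$. Thus Lemma 2(ii), applied to $\mathcal C$, shows the following once $\varepsilon'$ is small in terms of $\delta$ and $\mu$. With high probability, for all $\alpha$ and all supports $I$ in $\mathcal T$,

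$$R_I(\xi_\alpha)\le\kappa+\delta,\qquad |I|/S\le\kappa+\delta,\qquad\|\xi_\alpha\|\le2 .\tag{S6}$$

### C. Union bound

Condition on $(\zeta_i)$ and on the products used to compute $p^S$, and assume (S6). Fix $\Theta\in\mathcal T$ and a real vector $v_0$. Computing $v_j=\mathsf B_\Theta^jv_0$ for $j\le k$ takes at most $2k$ further real products with $G$.

By Gaussian conditioning, there are fresh independent standard Gaussian vectors $h_1,\dots,h_{2k}$ with the following property. The real part of each $Gv_j$, $j<k$, has the form $\xi_\alpha+h_\beta$, where $h_\beta=\sum_l\beta_lh_l$ and $|\alpha|^2+|\beta|^2=\|\mathrm{Re}\,v_j\|^2$. The same holds for the imaginary part.

Apply Gaussian and chi-square tail bounds on a $1/4$-net of the unit sphere of $\mathbb R^{m+2k}$. They give, for all $(\alpha,\beta)$,

$$\big|R_I(\xi_\alpha+h_\beta)-R_I(\xi_\alpha)-|\beta|^2|I|/S\big|\le\delta\,(|\alpha|^2+|\beta|^2),$$

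except with probability $C_{m,k}e^{-c_1S}$. The rate $c_1>0$ depends only on $\delta$ and $\mu$. On this event, Eqs. (S5) and (S6) give $\|v_k\|\le\varrho^k\|v_0\|$.

Split the coordinates into $b$ nearly equal blocks, where $(\log5)/b\le c_1/3$. The real unit sphere of each block has a $1/2$-net of at most $5^{\lceil S/b\rceil}$ points. If $h\le c_1/3$, a union bound over these nets and over $\mathcal T$ gives, w.h.p.,

$$\|\mathsf B_\Theta^k\|\le4\sqrt b\,\varrho^k\qquad\text{for all }\Theta\in\mathcal T .$$

Choose $k$ so that the right side is at most $1/2$. Choose $\eta$ so that moving $\Theta$ by $2\eta$ changes $\mathsf B_\Theta^k$ by less than $1/2$ when $\|G\|\le3$. Finally, choose $\varepsilon$ so that $h\le c_1/3$ and (S6) holds. Then $\|\mathsf B_\Theta^k\|<1$ for every relevant $\Theta$. ∎

## S6. Extinctions stop: proof of (d)

Here $K$ denotes absolute constants. Constants $C_0,c_0$ may depend on $\sigma,\mu,\tau,\ell$, but not on $N_c$ or on time.

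Let $\epsilon$ be a small absolute constant, and put $\phi_*=\min(1/2,\epsilon^2/\sigma^2)$. For small $N_c$ one has $\mathbb P(\mathcal C_0)>1/2$. The function $t\mapsto\mathbb P(\mathcal C_t)$ is continuous, by the absence of atoms. So either $\phi\ge\phi_*$, or $\mathbb P(\mathcal C_s)=\phi_*$ for some $s>0$. In the second case I show that at least half of $\mathcal C_s$ survives forever.

### A. Removing the mean field

Let $\mathbb P'=\mathbb P(\,\cdot\,|\mathcal C_s)$, with expectation $\mathbb E'$ and $L^2$ norm $\|\cdot\|'$. Put $\|v\|_*=\|v\|/\sqrt{\phi_*}$ and $\eta[v]=\sigma(Wv-\mathbb E'Wv)$. Since $\mathcal C_s$ is convex, the Brascamp-Lieb inequality gives

$$\|\eta[v]\|_{L^8(\mathbb P')}\le2\sigma\|v\|\le2\epsilon\|v\|_* .\tag{S7}$$

Let $H(t)=\mathbb E'g(t)$, so that $|H|\le C_0$, and let $B=1+10(\mu+\sigma)$. Define

$$\dot\rho=\rho\,(H-\rho),\qquad \rho(s)=\max(\|N(s)\|',1/B),\qquad y=N/\rho .$$

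Then $\|y(s)\|'\le1$. Until removal,

$$\dot y=N\,(1+\eta-y),\qquad \eta(t)=\eta[y(t)].\tag{S8}$$

For a path $f$ on $[s,T]$, add an initial time $s^-$ at which $f=0$, and set

$$\mathcal V_n(f)=\sup_{s^-\le t_0\le\dots\le t_n\le T}\Big(\sum_{j=1}^n|f(t_j)-f(t_{j-1})|^2\Big)^{1/2}.$$

This is a seminorm that dominates $\sup|f|$. For $L^2$-valued paths I use the norm $\|\cdot\|_*$ in this definition and write $\mathcal V_n^*$. Put $Y=\sup_nn^{-1/4}\mathcal V_n^*(y)$. It is finite, because $y$ is piecewise Lipschitz in $L^2$.

### B. Chaining

For $k\ge0$, construct a step path $y_k$ that starts at zero and jumps to the current value of $y$ whenever their distance reaches $Y2^{-k/4}$. By the definition of $Y$, it jumps at most $2^k$ times. Put $y_{-1}=0$.

The path $\eta[y_k-y_{k-1}]$ has at most $2^{k+1}$ nonzero steps $X_j$. By (S7), each has $L^8(\mathbb P')$ norm at most $6\epsilon Y2^{-k/4}$. Each step enters at most two nonzero increments, so Hölder's inequality gives

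$$\mathcal V_n\big(\eta[y_k-y_{k-1}]\big)^2\le4\min(n+1,2^{k+1})^{3/4}\Big(\sum_jX_j^8\Big)^{1/4}.$$

The corresponding $L^2(\mathbb P')$ norm of $\mathcal V_n$ is at most $K\epsilon Y\min(n,2^k)^{3/8}2^{-k/8}$. Summing over $k$ gives a bounded version of $\eta$ with

$$\|\mathcal V_n(\eta)\|'\le K\epsilon\,Yn^{1/4}.\tag{S9}$$

### C. Closing the estimate

Fix a realization in $\mathcal C_s$, and take an auxiliary Poisson process of rate $N(t)$. Let $T_t$ be its last point in $[s,t]$. By Eq. (S8), until removal $y(t)$ is the auxiliary average of a path that equals $y(s)$ before the first point and $1+\eta(T_t)$ afterwards.

The time change $T_t$ is nondecreasing and $\mathcal V_n$ is convex. Including the final jump to zero, I obtain

$$\mathcal V_n(y)\le2\big(y(s)+1+\mathcal V_n(\eta)\big).$$

Taking $L^2(\mathbb P')$ norms gives $\mathcal V_n^*(y1_{\mathcal C_s})\le4+2K\epsilon Yn^{1/4}$.

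Species outside $\mathcal C_s$ are removed at the next census at the latest. Until then they satisfy $N\le N_c\exp\int|g|$, where the integral runs over the current window. During that window $c_0\le\rho\le C_0$ and $\dot y=y(g-N-H+\rho)$. So the total variation of $y1_{\mathcal C_s^c}$ in $\|\cdot\|_*$ is at most $C_0N_c$, which is below one for small $N_c$.

Altogether $Y\le5+2K\epsilon Y$, with $K$ from (S9). Choosing $\epsilon=1/(40K)$ gives $Y\le10$ for every $T$. Equation (S9) with $n=1$ and Chebyshev's inequality then give

$$\mathbb P'\big(|\eta(t)|\le1/2\ \text{ for almost all }t\ge s\big)\ge3/4 .\tag{S10}$$

### D. Survival

Since $\|y(t)\|_*\le10$,

$$H=1-\rho\,\big(\mu\langle y\rangle-\sigma\,\mathbb E'Wy\big)\ge1-10(\mu+\sigma)\rho .$$

Hence $\dot\rho\ge\rho(1-B\rho)$, and $\rho\ge1/B$ for all $t\ge s$. On the event in (S10), Eq. (S8) gives, until removal,

$$N(t)\ge B^{-1}\min\big(N(s)/\rho(s),\,1/2\big).$$

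Take $N_c<1/(2B)$. A species in that event then survives forever if $N(s)>B\rho(s)N_c$.

If $\rho(s)=1/B$, this holds on all of $\mathcal C_s$. Otherwise $1/B<\|N(s)\|'=\rho(s)\le C_0$. The Paley-Zygmund inequality and the fourth-moment bound then give $\mathbb P'(N(s)>1/(2B))\ge c_0$.

By Prékopa's theorem, $u\mapsto\mathbb P'(\log N(s)>u)$ is log-concave, and it equals one at $u=\log N_c$. For small $N_c$, interpolation gives

$$\mathbb P'\big(N(s)>B\rho(s)N_c\big)\ge c_0^{\,\theta},\qquad\theta=\frac{\log(B\rho(s))}{\log(1/(2BN_c))}.$$

The right side exceeds $3/4$ when $N_c$ is small enough. Together with (S10), this proves $\phi\ge\phi_*/2$. ∎
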